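\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\con}[1]{\stackrel{#1}{\frown}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}

\title{An elementary proof of the multidimensional\\ semicircular approximation on Wigner chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diez stated a bound, in terms of second and fourth free cumulants, for the free Wasserstein distance between an $n$-tuple of self-adjoint multiple Wigner integrals and the semicircular family with the same invertible covariance. We obtain such bounds from the product formula and one amalgamated free product, without free stochastic differential equations, free Fisher information or Malliavin calculus. For integrals of a common order we prove the inequality exactly as stated. For unequal orders we show that it is false as stated, and we prove it with an extra factor $8d^{3/4}n^{1/4}$, where $d$ is the largest order. The power of $n$ in this factor cannot be lowered, even for $d=2$.
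\end{abstract}

\noindent{\bf 2020 AMS Classification Numbers:} 46L54, 60H05, 60F05.

\section{Introduction}

The fourth moment theorem of Nualart and Peccati \cite{NuP} says that a normalized sequence in a fixed Wiener chaos is asymptotically Gaussian once its fourth cumulant tends to zero. Nourdin and Peccati \cite{NP} made it quantitative by Stein's method. Ledoux, Nourdin and Peccati \cite{LNP} reached the quadratic Wasserstein distance by bounding the speed of the Ornstein--Uhlenbeck interpolation, in the manner of Otto and Villani \cite{OV}, with a Stein kernel.

In free probability, Wiener integrals become Wigner integrals \cite{BS} and the limit is semicircular. The fourth moment theorem is then due to Kemp, Nourdin, Peccati and Speicher \cite{KNPS}, and its multidimensional form to Nourdin, Peccati and Speicher \cite{NPS}. Bourguin and Campese \cite{BC} gave rates for fully symmetric kernels. Using the free Stein kernels of Fathi and Nelson \cite{FN}, C\'ebron \cite{C} proved $d_W(F,S)\le q^{3/4}(\tau(F^4)-2)^{1/4}$ for every self-adjoint Wigner integral of order $q$ and variance one.

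The main theorem of Diez \cite[Section 7]{D} extends this to a tuple $F$ with invertible covariance $C$. It asserts that
\begin{equation}\label{eq:diez}
d_W(F,S)\le \|C\|_{\op}^{1/2}\,\|C^{-1}\|_{\op}\,M(F),
\end{equation}
where $M(F)$, recalled in \eqref{eq:M}, involves only the orders and the second and fourth free cumulants of the components. The argument in \cite{D}, the only one we know of, starts from Dabrowski's Wasserstein estimate for free stochastic differential equations \cite{Dab}. It then bounds a free Fisher information by a Stein discrepancy, builds a Stein kernel by free Malliavin calculus, and estimates the entries of this kernel through pairing integrals.

We replace this chain by two short lemmas. Lemma \ref{lem:path} says that a smooth path of bounded self-adjoint tuples moves, for $d_W$, no faster than the conditional expectation of its velocity. Lemma \ref{lem:ibp} computes that conditional expectation from one commutator. The result is a sum of contractions, which we estimate by reading the kernels as matrices. The only outside facts used are the basic properties of Wigner integrals, the existence of amalgamated free products and the triangle inequality for $d_W$.

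When all orders are equal, this proves \eqref{eq:diez} with its exact constant (Theorem \ref{thm:main}(a)). When they differ, \eqref{eq:diez} is false in general, and an extra factor growing at least like $n^{1/4}$ is needed (Proposition \ref{prop:counter}). We prove that $8d^{3/4}n^{1/4}$ suffices, where $d$ is the largest order (Theorem \ref{thm:main}(b)). We do not claim that the power of $d$ is optimal. Unequal orders need one more step, because a short kernel can be contracted entirely into the interior of a long one, and the norm of the result is not controlled by fourth cumulants. Chen and Li \cite{CL} meet these internal contractions for sums of two Wigner integrals and, for general mirror-symmetric kernels, keep them as a remainder. Applying Lemma \ref{lem:ibp} a second time, we show that their conditional expectations are controlled.

Several ingredients have precedents. The interpolation is that of \cite{OV,BV,LNP,C}. Gluing by amalgamated free products is how Biane and Voiculescu \cite{BV} prove the triangle inequality, and our inequality \eqref{eq:step} is closely related to the $E$-convexity of Gangbo, Jekel, Nam and Shlyakhtenko \cite{GJNS}. In one variable, Lemma \ref{lem:ibp}(i) amounts to C\'ebron's Stein kernel \cite[Corollary 3.10]{C} combined with the proof of \cite[Lemma 2.6]{C}. Our derivation of it follows the idea of Voiculescu's dual systems \cite{V}. Lemma \ref{lem:trunc} is a singular value truncation familiar from tensor approximation; Bachmayr and Schneider \cite{BaS} prove the corresponding monotonicity for soft thresholding.

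\section{Definitions and notations}

Let $(\A,\tau)$ be a von Neumann algebra with a faithful normal tracial state. For a self-adjoint tuple $X\in\A^n$ put $\|X\|_2^2=\sum_i\tau(X_i^2)$. The free Wasserstein distance $d_W(X,Y)$ is the infimum of $\|\tilde X-\tilde Y\|_2$ over all couplings, that is, over all tuples $\tilde X,\tilde Y$ in a common such algebra with the laws of $X$ and $Y$. It is a metric on laws \cite{BV}. We write $\Pi_X$ for the orthogonal projection of $L^2(\A,\tau)$ onto the closure of the polynomials in $X$. It extends the conditional expectation onto $W^*(X)$, and acts on tuples componentwise.

\paragraph{Wigner--It\^o chaos.}
Let $H=L^2(\mathbb R_+)$ and $\mathcal H=H\oplus\mathbb C^n$, and let $e_1,\dots,e_n$ be the canonical basis of the second summand. From Section \ref{sec:ibp} on, $\A$ is generated by the semicircular field over $\mathcal H$. We use the following facts from \cite[Section 5.3]{BS}. The Wigner integrals $I_q$ identify the Fock space $\bigoplus_{q\ge0}\mathcal H^{\otimes q}$ unitarily with $L^2(\A,\tau)$, and each $I_q(f)$ is bounded. \emph{We write $f$ for $I_q(f)$.} The trace is then the component of degree zero, the adjoint conjugates the factors of a tensor and reverses their order, and
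\begin{equation}\label{eq:product}
fg=\sum_{s\ge0}f\con{s}g,\qquad
(f'\otimes f'')\con{s}(g'\otimes g'')=\tau(f''g')\,f'\otimes g''\quad\text{if }\deg f''=\deg g'=s.
\end{equation}
The contraction $\con{s}$ is bilinear and continuous, and is zero if $s$ exceeds either degree. The tuple $e=(e_1,\dots,e_n)$ is a standard semicircular family. By a tensor we mean a finite sum of homogeneous ones. It is \emph{over $H$} if it lies in $\bigoplus_q H^{\otimes q}$.

\paragraph{Kernels as matrices.}
Let $\K$ be an auxiliary Hilbert space, on which contractions do not act. For $w\in\K\otimes H^{\otimes p}$ and $1\le s\le p$, define
\[
w^{(s)}:H^{\otimes s}\to\K\otimes H^{\otimes(p-s)},\qquad w^{(s)}\xi=w\con{s}\xi .
\]
This is $w$ read as a matrix whose columns are indexed by the last $s$ variables. Tensoring with an identity gives, for every homogeneous tensor $\xi$,
\begin{equation}\label{eq:op}
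\|w\con{s}\xi\|_2\le\|w^{(s)}\|_{\op}\|\xi\|_2 .
\end{equation}
With $\|\cdot\|_{S_4}$ the Schatten norm, put
\[
\kappa(w)=\sum_{s=1}^{p-1}\|w^{(s)}\|_{S_4}^4 .
\]
Then $\kappa^{1/4}$ is a seminorm. If $f=f^*\in H^{\otimes q}$ and $1\le s<q$, then $\langle\zeta,f^{(s)}\xi\rangle=\tau(\zeta^*f\xi)$, so $(f^{(s)})^*=f^{(q-s)}$. Moreover $f^{(s)}f^{(q-s)}=(f\con{s}f)^{(q-s)}$, so $\|f^{(s)}\|_{S_4}^2=\|f\con{s}f\|_2$. Computing $\|f^2\|_2^2$ by \eqref{eq:product}, we recover the formula of \cite{KNPS}:
\[
\kappa(f)=\tau(f^4)-2\tau(f^2)^2 .
\]

\section{An infinitesimal estimate for the Wasserstein distance}

\begin{lemma}\label{lem:path}
Let $0<b\le\infty$, and let $X(t)$ be a path of self-adjoint tuples in $\A$ which, for $\|\cdot\|_2$, is continuous on $[0,b]$ and $C^1$ on $(0,b)$. If $\|\Pi_{X(t)}\dot X(t)\|_2\le\phi(t)$ with $\phi$ continuous on $(0,b)$, then
\[
d_W(X(0),X(b))\le\int_0^b\phi(t)\,dt .
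\]
\end{lemma}

\begin{proof}
We first show that all self-adjoint tuples $X,Y,Z$ in $\A$ satisfy
\begin{equation}\label{eq:step}
d_W(X+Z,Y)^2\le\big(d_W(X,Y)+\|\Pi_XZ\|_2\big)^2+\|Z\|_2^2 .
\end{equation}
Take a coupling $(\tilde X,\tilde Y)$ of $X$ and $Y$ in an algebra $\mathcal B$. Identify $\tilde X$ with $X$ and form the tracial amalgamated free product $\A*_{W^*(X)}\mathcal B$. There the components of $Z-\Pi_XZ$ are orthogonal to $\mathcal B$, so
\[
\|X+Z-\tilde Y\|_2^2=\|X-\tilde Y\|_2^2+2\langle X-\tilde Y,\Pi_XZ\rangle+\|Z\|_2^2 .
\]
Cauchy--Schwarz and the infimum over couplings give \eqref{eq:step}.

Now let $0<t_0<\dots<t_m<b$ and $Z_k=X(t_{k+1})-X(t_k)$. Since $(\alpha+\beta)^2+z^2\le(\alpha+\sqrt{\beta^2+z^2})^2$ for $\alpha,\beta\ge0$, induction on \eqref{eq:step} yields
\[
d_W(X(t_m),X(t_0))\le\sum_{k<m}\|\Pi_{X(t_k)}Z_k\|_2+\Big(\sum_{k<m}\|Z_k\|_2^2\Big)^{1/2}.
\]
Refine the partition, keeping its endpoints. We have $Z_k=(t_{k+1}-t_k)(\dot X(t_k)+o(1))$ uniformly in $k$. Hence the second term tends to $0$, and the upper limit of the first is at most $\int_0^b\phi$. Finally let the endpoints tend to $0$ and $b$.
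\end{proof}

\section{Integration by parts on Wigner chaos}\label{sec:ibp}

Fix orthonormal self-adjoint tensors $g_j\in H^{\otimes q_j}$, $q_j\ge1$, and angles $\theta_j\in(0,\pi/2)$, for $1\le j\le n$. Put
\begin{equation}\label{eq:X}
X_j=\cos\theta_j\,g_j+\sin\theta_j\,e_j,\qquad \Pi=\Pi_X .
\end{equation}
Let $\hat g_j$ be the sum of the cyclic rotations of $g_j\otimes e_j$ that do not begin with $e_j$. Thus, with $q=q_j$, it is the image of $g_j$ under the linear map
\[
h_1\otimes\dots\otimes h_q\longmapsto\sum_{a=0}^{q-1}h_{a+1}\otimes\dots\otimes h_q\otimes e_j\otimes h_1\otimes\dots\otimes h_a .
\]

\begin{lemma}\label{lem:ibp}
\begin{enumerate}
\item[(i)] For $p\ge1$ and $\eta\in H^{\otimes p}$,
\[
\Pi\eta=\Pi\sum_{j=1}^n\cot\theta_j\sum_{s=1}^p\eta\con{s}\hat g_j .
\]
\item[(ii)] For tensors $x,y$ over $H$, $\ \Pi(x\otimes e_j\otimes y)=\Pi\big((\Pi x)\otimes e_j\otimes y\big)$.
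\end{enumerate}
\end{lemma}

\begin{proof}
For $\eta\in\mathcal H^{\otimes p}$ let $D_\eta\xi=\xi\con{p}\eta$. We claim that, for elementary tensors $\eta$ and $g$,
\begin{equation}\label{eq:comm}
D_\eta(g\xi)-gD_\eta\xi=\sum\tau(\eta''g'')\,\tau\big(\xi(\eta'\otimes g''')\big)\,g',
\end{equation}
where the sum runs over the ways of cutting $\eta=\eta'\otimes\eta''$ and $g=g'\otimes g''\otimes g'''$ with $\deg\eta''=\deg g''\ge1$. Indeed, let $\xi$ be homogeneous and expand $D_\eta(g\xi)=\sum_r(g\con{r}\xi)\con{p}\eta$. The terms with $r+p\le\deg\xi$ add up to $gD_\eta\xi$. In each other term, $\xi$ is used up by the last $r$ factors $g'''$ of $g$ and an initial part $\eta'$ of $\eta$, and the rest $\eta''$ of $\eta$ is contracted with the adjacent factors $g''$ of $g$. This is \eqref{eq:comm}. It extends to all homogeneous $\eta,g$ by linearity and continuity, and we keep the same notation for the extension.

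Let $P$ be a monomial in $X$. First take $\eta=e_j$. By \eqref{eq:comm}, $D_{e_j}$ commutes with left multiplication by tensors over $H$, and $[D_{e_j},e_k]\xi=\delta_{jk}\tau(\xi)$. For $x$ over $H$ we have $D_{e_j}x=0$ and $x\otimes e_j\otimes y=x(e_j\otimes y)$. Moving $D_{e_j}$ through $P$ therefore gives, for every tensor $y$,
\begin{equation}\label{eq:SD}
\tau\big(P(x\otimes e_j\otimes y)\big)=\tau\big(D_{e_j}(Px)\,y\big)=\sin\theta_j\sum_{P=AX_jB}\tau(Ay)\,\tau(Bx).
\end{equation}
Taking adjoints, the outer members are also equal when $y$ is over $H$ and $x$ is any tensor, hence any element of $L^2(\A,\tau)$. The last member depends on $x$ only through $\Pi x$. This proves (ii).

Now take $\eta\in H^{\otimes p}$. Then $D_\eta1=0$, and $D_\eta$ commutes with each $e_k$. Moving $D_\eta$ through $P$ gives
\[
\tau(P\eta)=\tau(D_\eta P)=\sum_j\cos\theta_j\sum_{P=AX_jB}\ \sum\tau(\eta''g_j'')\,\tau(Ag_j')\,\tau\big(B(\eta'\otimes g_j''')\big).
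\]
Since $\sum\tau(\eta''g_j'')\,\eta'\otimes g_j'''\otimes e_j\otimes g_j'=\sum_{s\ge1}\eta\con{s}\hat g_j$, comparison with \eqref{eq:SD} proves (i).
\end{proof}

One estimate covers the sums in (i). Let $w\in\K\otimes H^{\otimes p}$. The rotations forming $\hat g_j$ are orthonormal, and only $(q_j-s+1)_+$ of them contribute to $w\con{s}\hat g_j$. The tensors $w\con{s}\hat g_j$ are pairwise orthogonal, because different $j$ give different factors $e_j$ and, for fixed $j$, different $s$ give different degrees. So \eqref{eq:op} yields, for $r\le p$ and real $c_j$,
\begin{equation}\label{eq:basic}
\Big\|\sum_{j=1}^nc_j\sum_{s=1}^rw\con{s}\hat g_j\Big\|_2^2\le\sum_{j=1}^nc_j^2\sum_{s=1}^r(q_j-s+1)_+\,\|w^{(s)}\|_{\op}^2 .
\end{equation}

\section{Semicircular approximation for Wigner chaos}

\begin{theorem}\label{thm:main}
Let $F=(I_{q_1}(f_1),\dots,I_{q_n}(f_n))$, where $q_i\ge1$ and $f_i=f_i^*\in L^2(\mathbb R_+^{q_i})$. Assume that $C=(\tau(F_iF_j))_{i,j}$ is invertible, and let $S$ be a semicircular family with covariance $C$. Put $d=\max_iq_i$, $\kappa_i=\tau(F_i^4)-2\tau(F_i^2)^2$ and
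\begin{equation}\label{eq:M}
M(F)=\sum_{j,k=1}^n(q_j\vee q_k)^{3/4}\min\big(\kappa_k^{1/4}C_{jj}^{1/2},\ \kappa_j^{1/4}C_{kk}^{1/2}\big).
\end{equation}
\begin{enumerate}
\item[(a)] If $q_1=\dots=q_n$, then $d_W(F,S)\le\|C\|_{\op}^{1/2}\|C^{-1}\|_{\op}M(F)$.
\item[(b)] For arbitrary orders, $d_W(F,S)\le8d^{3/4}n^{1/4}\,\|C\|_{\op}^{1/2}\|C^{-1}\|_{\op}M(F)$.
\end{enumerate}
\end{theorem}

In the terms with $q_j\ne q_k$, \cite{D} has $\kappa_k^{1/2}$ in place of $C_{kk}^{1/2}$, apparently a misprint. Nothing here depends on the reading: the proof discards these terms, and in Proposition \ref{prop:counter} they vanish either way.

Both parts start with the same reduction. Number the components so that $\kappa_1\ge\dots\ge\kappa_n$, and apply Gram--Schmidt to $f_n,\dots,f_1$ in this order. Since different degrees are orthogonal, we get orthonormal self-adjoint tensors
\[
g_i=\sum_{k\ge i}T_{ik}f_k\in H^{\otimes q_i},
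\]
with $T$ real and $T_{ik}=0$ unless $q_i=q_k$. From $TCT^{\mathsf T}=I$ we see that $\|T\|_{\op}=\|C^{-1}\|_{\op}^{1/2}$, that $\|T^{-1}\|_{\op}=\|C\|_{\op}^{1/2}$, and that $T^{-1}e$ has the law of $S$. Applying $T^{-1}$ to a coupling of $g=(g_1,\dots,g_n)$ and $e$ gives
\begin{equation}\label{eq:reduce}
d_W(F,S)\le\|C\|_{\op}^{1/2}\,d_W(g,e).
\end{equation}
Note also that $\|T\|_{\op}C_{jj}^{1/2}\ge1$ for each $j$. We bound $d_W(g,e)$ by letting the angles in \eqref{eq:X} run from $0$ to $\pi/2$.

\subsection{Equal orders}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Let $q$ be the common order. Take $\tan\theta_j=\lambda_jt$ for $t\in[0,\infty]$, with speeds $\lambda_1=1$ and $\lambda_j=4j/3$ for $j\ge2$. (Unequal speeds serve only to produce the minimum in \eqref{eq:M}.) We have $\dot X_i=-\dot\theta_i\sin\theta_i\,(g_i-\cot\theta_i\,e_i)$ and $g_i\con{q}\hat g_j=\delta_{ij}e_j$. So Lemma \ref{lem:ibp}(i) gives
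\[
\Pi\dot X_i=-\omega_i(t)\,\Pi Rg_i,\qquad\text{where}\quad
\omega_i(t)=\frac{\lambda_i^2}{(1+\lambda_i^2t^2)^{3/2}},\quad
R\eta=\sum_{j=1}^n\frac1{\lambda_j}\sum_{s=1}^{q-1}\eta\con{s}\hat g_j .
\]
Put $\Lambda=\sum_j\lambda_j^{-2}$. By \eqref{eq:basic}, the symmetry $\|f_k^{(s)}\|_{\op}=\|f_k^{(q-s)}\|_{\op}$ and Cauchy--Schwarz,
\begin{equation}\label{eq:R}
\|Rf_k\|_2^2\le\Lambda\,\frac{q+2}2\sum_{s=1}^{q-1}\|f_k^{(s)}\|_{\op}^2
\le\Lambda\,\frac{q+2}2\sqrt{(q-1)\kappa_k}\le\frac{\Lambda}{\sqrt2}\,q^{3/2}\kappa_k^{1/2}.
\end{equation}
The last step is $2q^3-(q+2)^2(q-1)=(q-2)^2(q+1)\ge0$. Here $\Lambda\le1+\frac9{16}(\frac{\pi^2}6-1)<\sqrt2$. Substituting $g_i=\sum_{k\ge i}T_{ik}f_k$ and using the triangle inequality in $k$, we obtain
\[
\|\Pi\dot X\|_2\le\|T\|_{\op}\,q^{3/4}\sum_{k=1}^n\kappa_k^{1/4}\max_{i\le k}\omega_i(t).
\]
The last maximum has integral at most $2k-1$. For $k=1$ this is $\int_0^\infty\omega_1=1$. For $k\ge2$, note that $x(1+x)^{-3/2}$ increases up to its maximum $2/3^{3/2}$ at $x=2$, so
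\[
\int_0^\infty\max_{i\le k}\omega_i\,dt\le\int_0^{\sqrt2/\lambda_k}\omega_k\,dt+\int_{\sqrt2/\lambda_k}^\infty\frac{2\,dt}{3^{3/2}t^2}
=\frac43\sqrt{\frac23}\,\lambda_k\le\frac{3k}2\le2k-1 .
\]
Lemma \ref{lem:path} now gives
\[
d_W(g,e)\le\|T\|_{\op}\,q^{3/4}\sum_k(2k-1)\kappa_k^{1/4}
=\|T\|_{\op}\,q^{3/4}\sum_{j,k}\min(\kappa_j,\kappa_k)^{1/4}\le\|T\|_{\op}^2M(F),
\]
and \eqref{eq:reduce} concludes the proof.
\end{proof}

\begin{remark}
With all speeds equal to $1$, the covariance need not be invertible. Suppose that the orders all equal $q$ and that $C$ has rank $m$. Write $F=Ug$, where $g_1,\dots,g_m$ is an orthonormal basis of the real span of the $f_k$. Then $\Pi(U\dot X)_k=-(1+t^2)^{-3/2}\Pi Rf_k$ and $W^*(UX)\subset W^*(X)$. Lemma \ref{lem:path} for the path $UX$, and \eqref{eq:R} with $\Lambda=m$, give
\[
d_W(F,S)^2\le\frac m{\sqrt2}\,q^{3/2}\sum_{k=1}^n\kappa_k^{1/2}.
\]
For equal orders this answers the question on singular covariances among the open problems of \cite{D}.
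\end{remark}

\subsection{Arbitrary orders}

Two more lemmas are needed for (b). The first removes the large singular values of a kernel at all cuts at once.

\begin{lemma}\label{lem:trunc}
Let $w\in\K\otimes H^{\otimes p}$ and $\delta>0$. There is $v\in\K\otimes H^{\otimes p}$ such that
\[
\|w-v\|_2\le\kappa(w)^{1/2}/\delta,\qquad\|v^{(s)}\|_{\op}\le\delta\quad(1\le s<p),\qquad\|v^{(p)}\|_{\op}\le\|w^{(p)}\|_{\op}.
\]
\end{lemma}

\begin{proof}
Put $w_0=w$. For $s=1,\dots,p-1$, obtain $w_s$ by deleting the singular values larger than $\delta$ from the singular value decomposition of $w_{s-1}^{(s)}$. Set $v=w_{p-1}$. Step $s$ can be carried out by an orthogonal projection $Q_s$ acting on the last $s$ factors, and equally by one, $L_s$, acting on the other factors. Hence it multiplies each matrix $w_{s-1}^{(r)}$ by a projection, on the right if $r\ge s$ and on the left if $r\le s$. So no operator or $S_4$ norm ever increases. This gives the bounds on the $v^{(s)}$, as well as $\|w_{s-1}-w_s\|_2^2\le\delta^{-2}\|w^{(s)}\|_{S_4}^4$.

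These differences are pairwise orthogonal. Indeed $Q_s$ kills $w_{s-1}-w_s$, and it fixes $w_r$ for all $r\ge s$ because it commutes with $L_{s+1},L_{s+2},\dots$. Summing over $s$ finishes the proof.
\end{proof}

From now on all angles equal $\theta$. Let $\epsilon_1,\dots,\epsilon_n$ be the canonical basis of $\K=\mathbb C^n$, and group the kernels by order:
\[
u_q=\sum_{i:\,q_i=q}\epsilon_i\otimes g_i,\qquad\rho_q=\big(qnd\,\kappa(u_q)\big)^{1/4},\qquad\rho^2=\sum_{q=1}^dq\rho_q^2 .
\]
Since $u_q=\sum_{k:\,q_k=q}T\epsilon_k\otimes f_k$ and $\kappa^{1/4}$ is a seminorm,
\begin{equation}\label{eq:rho}
\rho\le\sum_q\sqrt q\,\rho_q\le(nd)^{1/4}\|T\|_{\op}\sum_kq_k^{3/4}\kappa_k^{1/4}\le(nd)^{1/4}\|C^{-1}\|_{\op}M(F).
\end{equation}
The second lemma treats the terms in which a kernel is contracted entirely into a longer one.

\begin{lemma}\label{lem:internal}
Let $p\ge1$, and let $\eta_1,\dots,\eta_n\in H^{\otimes p}$ satisfy $\sum_i|\tau(\eta_i\xi)|^2\le\|\xi\|_2^2$ for all $\xi\in H^{\otimes p}$. Then
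\[
\sum_{i=1}^n\Big\|\Pi\sum_{j:\,q_j>p}\eta_i\con{p}\hat g_j\Big\|_2^2\le\frac{4\rho^2}{\sin\theta}.
\]
\end{lemma}

\begin{proof}
For $1\le r<q$, let $\Pi_r$ denote $\Pi$ acting on the last $r$ factors of $\K\otimes H^{\otimes q}$. Take $v$ from Lemma \ref{lem:trunc} with $w=u_q$. Lemma \ref{lem:ibp}(i), applied to these $r$ factors, and \eqref{eq:basic} give $\|\Pi_rv\|_2\le\delta\sqrt{qnd}\,\cot\theta$. Therefore
\begin{equation}\label{eq:tail}
\|\Pi_ru_q\|_2\le\inf_{\delta>0}\Big(\frac{\kappa(u_q)^{1/2}}{\delta}+\delta\sqrt{qnd}\,\cot\theta\Big)=2\rho_q\sqrt{\cot\theta}.
\end{equation}

For each $a\le q_j-p$ write $g_j=\sum_yy\otimes g_{j,y}$, with $y$ running over an orthonormal basis of $H^{\otimes a}$. Then
\[
\eta_i\con{p}\hat g_j=\sum_{a=0}^{q_j-p}\sum_y(\eta_i\con{p}g_{j,y})\otimes e_j\otimes y .
\]
Vectors $x\otimes e_j\otimes y$ with different $(j,y)$ are orthogonal, whatever the $x$ are. By Lemma \ref{lem:ibp}(ii), the sum in the statement is thus at most
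\[
\sum_{q>p}\sum_{a=0}^{q-p}\sigma_{q,a},\qquad
\sigma_{q,a}=\sum_i\sum_{j:\,q_j=q}\sum_y\|\Pi(\eta_i\con{p}g_{j,y})\|_2^2 .
\]
If $r=q-p-a\ge1$, the hypothesis on the $\eta_i$ gives $\sigma_{q,a}\le\|\Pi_ru_q\|_2^2$, and \eqref{eq:tail} applies. If $r=0$, let $\Theta:\mathbb C^n\to H^{\otimes p}$ send $\epsilon_i$ to $\eta_i$. The hypothesis says that $\|\Theta\|_{\op}\le1$, so H\"older's inequality gives
\[
\sigma_{q,a}=\|u_q^{(p)}\Theta\|_{S_2}^2\le\|u_q^{(p)}\|_{S_4}^2\|\Theta\|_{S_4}^2\le\sqrt{n\kappa(u_q)}\le\rho_q^2 .
\]
In both cases $\sigma_{q,a}\le4\rho_q^2/\sin\theta$, and $a$ takes at most $q$ values.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
For $\eta\in H^{\otimes p}$ put $V\eta=\sin\theta\,\eta-\cos\theta\sum_j\tau(\eta g_j)e_j$. Then $\dot X_i=-Vg_i$, and $\|V\eta\|_2\le\|\eta\|_2$ by Bessel's inequality. Since $\eta\con{p}\hat g_j=\tau(\eta g_j)e_j$ whenever $q_j\le p$, Lemma \ref{lem:ibp}(i) reads
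\[
\Pi V\eta=\cos\theta\;\Pi\Big(\sum_j\sum_{s=1}^{p-1}\eta\con{s}\hat g_j+\sum_{j:\,q_j>p}\eta\con{p}\hat g_j\Big).
\]
Take $v=\sum_i\epsilon_i\otimes\eta_i$ from Lemma \ref{lem:trunc} with $w=u_p$, and apply this identity to each $\eta_i$. The first sum is bounded by \eqref{eq:basic}. The second is bounded by Lemma \ref{lem:internal}, whose hypothesis holds because $\|v^{(p)}\|_{\op}\le\|u_p^{(p)}\|_{\op}\le1$. Hence
\[
\|(1\otimes\Pi V)u_p\|_2\le\frac{\kappa(u_p)^{1/2}}\delta+\delta\sqrt{pnd}+\frac{2\rho\cos\theta}{\sqrt{\sin\theta}} .
\]
The infimum over $\delta$ of the first two terms is $2\rho_p$. Taking the Euclidean norm over $p=1,\dots,d$, we get
\[
\|\Pi\dot X\|_2\le2\rho+2\sqrt d\,\rho\,\frac{\cos\theta}{\sqrt{\sin\theta}} .
\]
By Lemma \ref{lem:path}, $d_W(g,e)\le(\pi+4\sqrt d)\rho\le8\sqrt d\,\rho$. Now use \eqref{eq:rho} and \eqref{eq:reduce}.
\end{proof}

Theorem \ref{thm:main} covers both uses of \eqref{eq:diez} in \cite{D}. In the deduction of the theorem of \cite{NPS}, $n$ and $d$ are fixed. In the Breuer--Major application, the orders are equal.

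\section{The dimensional factor is necessary}

\begin{proposition}\label{prop:counter}
For every $m\ge1$ there is a tuple $F$ as in Theorem \ref{thm:main}, with $n=m+1$, $d=2$ and $C=I$, such that
\[
M(F)=2^{3/4}m^{-1/4}\qquad\text{and}\qquad d_W(F,S)>\tfrac13 .
\]
Hence \eqref{eq:diez} fails for $m\ge648$, and $n^{1/4}$ in Theorem \ref{thm:main}(b) cannot be replaced by $o(n^{1/4})$.
\end{proposition}

\begin{proof}
Let $h_1,\dots,h_m\in H$ be real and orthonormal. Put $F_k=h_k$ for $k\le m$, and $F_n=m^{-1/2}\sum_kh_k\otimes h_k$. Then $C=I$, $\kappa_k=0$ for $k\le m$, and $\kappa_n=1/m$. Only the term $j=k=n$ of \eqref{eq:M} is nonzero, which gives the value of $M(F)$.

The polynomial $P(x)=x_n-m^{-1/2}\sum_{k\le m}(x_k^2-1)$ satisfies $\|P(F)\|_2=0$ and $\|P(S)\|_2=\sqrt2$. For $k\le m$, both $F_k$ and $S_k$ have operator norm $2$. These facts depend only on the laws. So in any coupling $\|S_k^2-F_k^2\|_2\le4\|S_k-F_k\|_2$ for $k\le m$, and
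\[
\sqrt2=\|P(S)-P(F)\|_2\le\|S_n-F_n\|_2+\frac4{\sqrt m}\sum_{k\le m}\|S_k-F_k\|_2\le\sqrt{17}\,\|S-F\|_2 .
\]
Thus $d_W(F,S)\ge\sqrt{2/17}>1/3$.
\end{proof}

\begin{remark}
The argument of \cite{D} breaks down in its entrywise bound on the Malliavin--Stein matrix $\Gamma(F)$. Take real orthonormal $h_0,\dots,h_m$, and put $F_1=h_0$ and $F_2=m^{-1/2}\sum_{k=1}^mh_k\otimes h_0\otimes h_k$, a kernel of the kind used as a counterexample in \cite{BC}. Then $C=I$, $\kappa_1=0$ and $\kappa_2=2/m$, yet $\Gamma(F)_{1,2}=m^{-1/2}\sum_{k=1}^mI_1(h_k)\otimes I_1(h_k)$ has $L^2$-norm $1$. This is why Lemma \ref{lem:internal} keeps the projection $\Pi$. With $F_1=h_0^{\otimes3}$ the entry still has norm $1$. So even for equal orders the minimum in \eqref{eq:M} does not hold entry by entry, which is why the proof of (a) uses unequal speeds.
\end{remark}

\section{Open problems}

\begin{enumerate}
\item Proposition \ref{prop:counter} settles the power of $n$ in Theorem \ref{thm:main}(b). Can the factor $d^{3/4}$ be removed?
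\item Does \eqref{eq:diez} hold for all orders, with no extra factor, if the minimum in \eqref{eq:M} is replaced by a maximum whenever $q_j\ne q_k$?
\end{enumerate}

\end{document}
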